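# Pseudo-orbits, stochastic approximation and the failure of the $C^2$ connecting lemma for flows

Claude

*Autonomous unpublished manuscript*

*Abstract.* This paper shows that the connecting lemma for flows, which holds in the $C^1$ topology, fails in the $C^r$ topology for every $r\ge2$. On each closed manifold of dimension at least 10 we construct a $C^\infty$ vector field whose equilibria and periodic orbits are all hyperbolic, and for which the unstable manifold of one saddle accumulates on a regular point of the stable manifold of another. These two manifolds are disjoint for every $C^2$-close vector field.

The phenomenon occurs in an open set of 26-parameter families, and for polynomial vector fields on $\mathbb R^d$, $d\geq 10$. It yields stochastic approximation processes with a transition of zero large deviation cost which no $C^2$-small change of the average vector field turns into an orbit.

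## 1. *Introduction*

Let $F$ be a smooth vector field and suppose that arbitrarily fine pseudo-orbits lead from $x$ to $y$. There are two natural ways of trying to realize this transition: one may add a small noise to $F$, or replace $F$ by a nearby vector field. For a recursive algorithm
$$X^\epsilon_{n+1}-X^\epsilon_n=\epsilon\,\mathbf f_{n+1}(X_n^\epsilon)$$
with average vector field $F$, the first uses the fluctuations of the algorithm and the second a small bias in its rule.

Benaïm [**2**] studied the first possibility. He introduced the *chaining number*, which measures how many small jumps a pseudo-orbit needs. He proved that nondegenerate noise follows pseudo-orbits at zero large deviation cost when the limit set consists of finitely many internally chain transitive pieces of chaining number less than 2. Here we ask whether a small chaining number also allows a smooth bias to follow pseudo-orbits.

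The simplest case is the *connecting problem*. Let $\sigma,\sigma'$ be hyperbolic equilibria, and suppose that the closures of $W^u(\sigma)$ and $W^s(\sigma')$ share a point which is neither an equilibrium nor periodic. Only one small jump then separates the two manifolds. Can a small perturbation make them meet?

In the $C^1$ topology the answer is yes, by Hayashi's connecting lemma [**6**] in the form given by Wen and Xia [**17**] (see also [**1**]). Bonatti and Crovisier [**3**] extended the lemma to arbitrary pseudo-orbits of systems whose periodic orbits are hyperbolic; the version for flows is recalled in [**14**]. Much of $C^1$-generic dynamics rests on these results [**4**].

For $r\ge2$, connecting results are known in special situations, such as those of Pixton [**12**] in the plane, Mañé [**9**] under a measure-theoretic hypothesis, Shi, Tian and Wang [**14**] for Lorenz attractors, and Shi and Wang [**15**] for certain partially hyperbolic diffeomorphisms. The classical negative results concern closing rather than connecting. Pugh [**13**] treated simultaneous closing, Gutierrez [**5**] a noncompact surface, and Herman [**7**] perturbations within the Hamiltonian class.

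We show that for flows in dimension at least 10 the answer is no as soon as $r\ge 2$. The perturbations are subject to no restriction on their support or structure. The construction makes essential use of equilibria, and we claim nothing about diffeomorphisms, nonsingular flows or the closing lemma.

*Example 1.1. A loop in the plane.* Suppose that an orbit spirals toward a homoclinic loop with return map $z\mapsto z^\rho$, $\rho>1$, where $z=0$ is the stable manifold. Breaking the loop gives approximately $z\mapsto z^\rho+c$. For a suitable small $c<0$ the orbit lands on $z=0$, and the connection is made.

In our example the orbit approaches a heteroclinic cycle by drifting slowly along an attracting curve in a cross section. At small distance $z$ from the cycle, a $C^2$-small perturbation acts essentially through finitely many numbers, such as the $c$ above. The curve winds periodically in $\log z$, in such a way that every nonzero choice of these numbers pushes the orbit inward at some scales and *outward* at others. The outward push stops the orbit before it reaches the stable manifold.

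The dependence on $\log z$ comes from Shilnikov's saddle-focus mechanism [**16**] and from the twist near a saddle-center [**10**]. The moving frames of §6 are a form of Levinson's asymptotic integration [**8**].

*Outline of contents.* §2 fixes the notation. The main results are stated in §3, and §4 applies them to families, polynomial fields and stochastic approximation. §5 constructs the vector field. §6 computes the return map of an arbitrary $C^2$-close field. The proof is completed in §7.

## 2. *Basic definitions*

Throughout, $d\ge10$, and $M$ is a closed $d$-dimensional manifold or $\mathbb R^d$. The construction takes place in a coordinate ball. When $M=\mathbb R^d$, $C^2$ neighborhoods refer to the $C^2$ norm on this ball.

A hyperbolic equilibrium and its continuation for a nearby field $G$ are denoted by the same letter. Its invariant manifolds are $W^s_G$ and $W^u_G$. A point is *regular* if it is not an equilibrium, and $\omega(x)$ is the omega limit set of $x$. An *attractor* is a compact invariant set which uniformly attracts a neighborhood of itself.

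As in [**2**], $x\hookrightarrow y$ means that for all $\delta,T>0$ one can go from $x$ to $y$ by orbit segments of duration at least $T$ and jumps smaller than $\delta$.

We use two properties of a field $G$. They refer to hyperbolic saddles $\sigma_0,\sigma_1$, a hyperbolic sink $\sigma_3$, a nonempty open set $U$ and a neighborhood $U'$ of $\sigma_3$.

**(A)** *Accumulation.* There is a regular nonperiodic point $p\in W^s_G(\sigma_1)\cap\operatorname{clos}W_G^s(\sigma_3)$ such that $p\in\omega(x)$ for all $x\in U$ and all $x\in W^u_G(\sigma_0)\setminus\{\sigma_0\}$.

**(N)** *No connection.* The manifold $W^u_G(\sigma_0)$ meets neither $W^s_G(\sigma_1)$ nor $W^s_G(\sigma_3)$. No forward orbit starting in $U$ meets $W^s_G(\sigma_1)$ or $U'$.

## 3. *Main results*

**THEOREM 3.1.** *Every closed manifold of dimension $d\ge10$ carries a $C^\infty$ vector field $F$ such that:*

(i) *all equilibria and periodic orbits of $F$ are hyperbolic;*

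(ii) *$F$ satisfies* (A)*;*

(iii) *every vector field in some $C^2$ neighborhood of $F$ satisfies* (N).

A $C^2$ neighborhood contains a $C^r$ neighborhood for each $2\le r\le\infty$. Thus the connecting lemma for flows fails for all these $r$.

Under (A), every $x\in U$ satisfies $x\hookrightarrow\sigma_3$, with one jump near $\sigma_1$ and a final jump onto the sink. Hence the connecting lemma for pseudo-orbits fails as well. It does so for pseudo-orbits with a bounded number of jumps, so no bound on the chaining number can restore it.

We deduce Theorem 3.1 from a description of a whole neighborhood, proved in §§5–7.

**THEOREM 3.2.** *There exist a smooth field $F_0$ on $M$ with a heteroclinic cycle $C$ between hyperbolic saddles $\sigma_1,\sigma_2$, an open $C^2$ neighborhood $\mathcal U$ of $F_0$, and a continuous map $\mathcal D:\mathcal U\to\mathbb R^{26}$ with the following properties.*

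(a) *Every $G\in\mathcal U$ satisfies* (N).

(b) *If $\mathcal D(G)=0$, then $G$ satisfies* (A).

(c) *If $\mathcal D(G)\ne0$, then $U$ lies in the basin of an attractor which does not contain $\sigma_3$.*

(d) *$\mathcal D(G)=0$ whenever $G$ and $F_0$ have the same 1-jet along $C$. The set $\mathcal D^{-1}(0)$ is nowhere dense.*

(e) *There is a smooth family $F_\tau\in\mathcal U$, indexed by a closed ball $\mathbb D\subset\mathbb R^{26}$ centered at $0$, with $\mathcal D(F_\tau)=\tau$.*

*Proof of Theorem 3.1.* The smooth fields having the same infinite jet as $F_0$ along $C$ form a Baire space. Let $K$ be a compact set disjoint from $C$, and let $T>0$. The perturbations used in the Kupka–Smale theorem [**11**] can be supported near $K$. They show that, on an open dense subset of our space, all equilibria in $K$ and all periodic orbits in $K$ of period at most $T$ are hyperbolic.

Exhaust $M\setminus C$ by such sets and let $T\to\infty$. Since $C$ is invariant and contains no periodic orbit, we obtain $F\in\mathcal U$ satisfying (i). Statements (d), (b) and (a) give (ii) and (iii). □

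## 4. *Examples*

*Families and polynomial fields.* The failure of the connecting lemma cannot be avoided in families.

**COROLLARY 4.1.** *Every continuous family $(G_\tau)_{\tau\in\mathbb D}$ which is uniformly $C^2$-close to $(F_\tau)$ contains a field satisfying* (A)*, all of whose $C^2$-small perturbations satisfy* (N)*. In particular, for $d\ge 10$ there is a polynomial vector field on $\mathbb R^d$ with these properties.*

*Proof.* The map $\tau\mapsto\mathcal D(G_\tau)$ is continuous and uniformly close to the identity. It vanishes somewhere by Brouwer's theorem, and Theorem 3.2 applies. The Weierstrass theorem and a partition of unity in $\tau$ provide such a family consisting of polynomial fields. □

*Noise versus bias.* Take $M=\mathbb R^d$, with $F_0$ bounded and dissipative. Consider a process satisfying Hypotheses 2.1, 2.3 and 3.4 of [**2**] on $\mathbb R^d$, everywhere nondegenerate, with average vector field $G$. For bounded smooth dissipative $G$, an example is the walk with steps $\pm\epsilon\Lambda e_i$ taken with probabilities $\frac1{2d}\pm\frac{G_i(x)}{2\Lambda}$, where $\Lambda$ is large.

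Let $L(x,\beta)$ be the local large deviation cost, and let $\mathcal L(x,y)$ be the infimum of $\int L(\psi,\psi')$ over paths from $x$ to $y$. We use two facts.

- Locally uniformly, $L(x,\beta)=O(|\beta-G(x)|^2)$ for $\beta$ near $G(x)$ [**2**, Lemma 7.5].
- If $\mathcal L(x,y)=0$, then $x\hookrightarrow y$ or $y$ is on the forward orbit of $x$ [**2**, Proposition 6.5].

**COROLLARY 4.2.** *Let $G\in\mathcal U$ and $x\in U$. The $G$-orbit of $x$ never enters $U'$. Nevertheless $\mathcal L(x,\sigma_3)=0$ when $\mathcal D(G)=0$. For all other $G\in\mathcal U$, which form an open dense subset, $\mathcal L(x,\sigma_3)>0$.*

*Proof.* The first assertion is part of (N). Under (A), the orbit of $x$ and the basin of $\sigma_3$ both come within any distance $\delta$ of $p$. Interpolate between two such orbits during one unit of time, and interpolate again to end exactly at $\sigma_3$. The total cost is $O(\delta^2)$.

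If $\mathcal D(G)\neq0$, fine pseudo-orbits from $x$ end near the attractor given by (c). Hence $x\not\hookrightarrow\sigma_3$, and $\mathcal L(x,\sigma_3)>0$. □

## 5. *A winding curve of fixed points*

*The model map.* From now on $k\in\{1,3\}$, $n\in\{0,1,2\}$, $\nu=20$ and $R=e^{i\theta}$. Let $h>0$ be small and put $\alpha=\sqrt{1+h^2}$. For $w=(w_0,w_1,w_2)\in\mathbb R\times\mathbb C^2$ and $y=(y_1,y_3)\in\mathbb C^2$, define real linear maps
$$
\begin{aligned}
V(w)&=\big(w_0,\ w_0+w_1,\ -i(\bar w_1-\alpha\bar w_2)\big),\\
\widetilde V(w)&=\big(w_1+w_2,\ -i(w_2-\alpha w_1)\big),\\
\Psi(y)&=\big(h\operatorname{Re}y_1,\ \bar y_3,\ \alpha\bar y_3+hy_3\big).
\end{aligned}
$$
A vector $g\in\mathbb R\times\mathbb C^2$ is written $(g_0,g_y)$. Put
$$\hat w=(1,R,R^2),\qquad \mathbf Ry=(Ry_1,R^3y_3),$$
$$\Gamma(\theta)=\big(1+R,\ -i(R^{-1}-\alpha R^{-2})\big),\qquad K=\Gamma+\nu\,\partial_\theta\Gamma .$$
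Then $V(\hat w)=(1,\Gamma)$ and $\widetilde V(\hat w)=\mathbf R\Gamma$. With $\theta=\nu\log z$, the map
$$(z,y)\mapsto V(z\hat w)+\Psi\big(\mathbf Ry-\widetilde V(z\hat w)\big),\qquad z>0,$$
therefore fixes each point of the curve $y=z\Gamma(\theta)$. The tangent to this curve is $(1,K)$, and the normal derivative of the map is
$$N_\theta Z=\Psi(\mathbf RZ)_y-\Psi(\mathbf RZ)_0\,K(\theta),\qquad Z\in\mathbb C^2 .$$

Motion along the curve will be measured by the linear form
$$\ell_\theta(z,y)=\ell_0z+\operatorname{Re}(\ell_1y_1+\ell_3y_3),$$
where
$$\ell_0=-2\cos3\theta,\qquad \ell_1=-h(R^4+R^{-2}),\qquad \ell_3=R^2+\alpha R-hR^{-1}.$$
We have $h\ell_0=\ell_1R^{-1}$. Since $\alpha^2-h^2=1$, we also have $\bar\ell_1+\alpha\bar\ell_3+h\ell_3=\ell_3R^{-3}$. These identities say that
$$\ell_\theta(\Psi(\mathbf RZ))=\ell_\theta(0,Z).\tag{1}$$

**LEMMA 5.1.** *For small $h>0$ and all $\theta$, the spectral radius of $N_\theta$ is less than 1, and $\Delta(\theta):=\ell_\theta(1,K(\theta))>0$.*

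*Proof.* Write $R^{1/2}=c+is$. At $h=0$ we have $N_\theta Z=(\overline{R^3Z_3},\overline{R^3Z_3})$, with eigenvalues $0,0,1,-1$. For $v=1$ and $v=i$ respectively, the eigenvalues $1$ and $-1$ have right eigenvector $Z_1=Z_3=vR^{-3/2}$ and left eigenvector $Z\mapsto\operatorname{Re}(\bar vR^{3/2}Z_3)$. Also
$$R^{3/2}K_3=2s+\nu c-3i\nu s\qquad(h=0).$$
The derivative in $h$ of either eigenvalue at $h=0$ is
$$\cos3\theta-\operatorname{Re}(vR^{-1/2})\operatorname{Re}(\bar vR^{3/2}K_3).$$
For the eigenvalues $1$ and $-1$ this equals, respectively,
$$d_+=\cos3\theta-\sin\theta-10(1+\cos\theta),\qquad d_-=\cos3\theta+30(1-\cos\theta).$$
Now
$$1\pm\cos3\theta=(1\pm\cos\theta)(2\cos\theta\mp1)^2\le9(1\pm\cos\theta),\qquad |\sin\theta|\le\tfrac12+(1+\cos\theta).$$
Hence $d_+\le-\frac12$ and $d_-\ge1$. Both eigenvalues move into the unit disc, uniformly in $\theta$.

Finally, at $h=0$ we have $\ell_1=0$ and $\ell_3=2cR^{3/2}$, so $\Delta=-2d_+\ge1$. □

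Fix such an $h$. The norms $\|Z\|_\theta^2=\sum_{t\ge0}|N_\theta^tZ|^2$ depend smoothly on $\theta$, and for some $\varrho<1$,
$$\|N_\theta Z\|_\theta\le\varrho\|Z\|_\theta .\tag{2}$$

Suppose that $w_n$ is multiplied by $1+Q_n$ and $y_k$ by $1+B_k$, where $Q\in\mathbb R\times\mathbb C^2$ and $B\in\mathbb C^2$. Along the curve, the model map then changes by $z$ times
$$f_{Q,B}(\theta)=V(Q\hat w)+\Psi\big(\mathbf R(B\Gamma)-\widetilde V(Q\hat w)\big),$$
products being taken coordinatewise. Let $S_{Q,B}(\theta)=\ell_\theta(f_{Q,B}(\theta))$.

**LEMMA 5.2.**

(i) *$S_{Q,B}$ has mean zero. If it vanishes identically, then $Q_0=0$. If in addition $Q_1$ is real, then $Q=0$ and $B=0$.*

(ii) *For $c\in\mathbb R\times\mathbb C^2$, the function $\theta\mapsto\ell_\theta(c)$ has mean zero, and it vanishes identically only if $c=0$.*

*Proof.* Put
$$D_1=Q_0+B_1-Q_1,\quad D_2=Q_1+B_1-Q_2,\quad D_3=\bar Q_1+B_3-Q_2,\quad D_4=\bar Q_2+B_3-Q_1.$$
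By (1),
$$
\begin{aligned}
S_{Q,B}={}&-2Q_0\cos3\theta-h\operatorname{Re}\big[(R^4+R^{-2})(D_1+D_2R)\big]\\
&+\operatorname{Im}\big[D_3(R+\alpha-hR^{-2})-\alpha D_4(1+\alpha R^{-1}-hR^{-3})\big].
\end{aligned}
$$
The mean is $\alpha\operatorname{Im}(D_3-D_4)$. This is zero because $D_3-D_4=2\operatorname{Re}(Q_1-Q_2)$.

Suppose that $S_{Q,B}\equiv0$. The frequencies $5,4,2,1,3$, taken in this order, give $D_2=0$, $D_1=0$, $D_3=0$, $D_4=0$ and $Q_0=0$. Thus $B_1=Q_1$, $Q_2=2Q_1$ and $\operatorname{Re}Q_1=\operatorname{Re}Q_2$. If $Q_1$ is real, everything vanishes.

In (ii) there is no constant term, and the frequencies $4,3,2$ successively determine $c_1,c_0,c_3$. □

*The vector field.* Let $a>0$ be a small absolute constant, fixed in §6, and put $\beta_1=a+i$, $\beta_3=2a+3i$. Take two disjoint charts, each a ball of radius 20, centered at $\sigma_1$ and $\sigma_2$. In them let $F_0$ be linear:
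$$
\begin{array}{lllll}
\sigma_1:&\dot u=u,&\dot y_k=-\beta_ky_k,&\dot w_0=-\frac32w_0,&\dot j=-4j;\\[3pt]
\sigma_2:&\dot u=\frac32u,&\dot y_k=(\beta_k-ik\nu)y_k,&\dot w_n=-(1+in\nu)w_n,&\dot j=-4j.
\end{array}
$$
Here $u\in\mathbb R$ and $y\in\mathbb C^2$. At $\sigma_1$ we have $w=w_0\in\mathbb R$ and $j\in\mathbb R^{d-6}$. At $\sigma_2$ we have $w\in\mathbb R\times\mathbb C^2$ and $j\in\mathbb R^{d-10}$.

The entry and exit sections are $\Sigma_i^-=\{w_0=1\}$ and $\Sigma_i^+=\{u=1\}$. Join the positive $u$-axis of each chart to the orbit of the other chart through the point $u=y=j=0$, $w_n=1$. These two connections and the two equilibria form the cycle $C$.

Prescribe the transition maps $H_1:\Sigma_1^+\to\Sigma_2^-$ and $H_2:\Sigma_2^+\to\Sigma_1^-$ near $C$ as follows:
$$
\begin{aligned}
H_1:&\quad u'=w_0,\qquad y'=y,\qquad (w_1',w_2',j')=(1,1,0)+j;\\
H_2:&\quad (u',y')=V(w^\delta)+\Psi\big(y-\widetilde V(w)\big),\qquad j'=\big(y-\widetilde V(w),\,j\big).
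\end{aligned}
$$
Here $w_n^\delta=(1-\delta^{3/2}(1+in\nu))w_n$, and $\delta>0$ is fixed in §7. Note that
$$V(\hat w^\delta)=(1,\Gamma)-\delta^{3/2}(1,K).\tag{3}$$

Both maps are affine and invertible, since $V$ is invertible. After changing the sign of one $j$-coordinate if necessary, they have the orientation required of a transition map. As $GL^+$ is connected, they can be realized in thin flow boxes joining the charts. This defines $F_0$ near $C$, and the rest of $F_0$ is added in §7.

An orbit entering $\Sigma_1^-$ at $(u,y,j)=(z,y,0)$ leaves $\Sigma_2^+$ with coordinates $\mathbf Ry$ and $z\hat w$, where $\theta=\nu\log z$. The return map is therefore the model map with a slow inward drift added.

## 6. *The return map of a nearby field*

Let $\|G-F_0\|_{C^2}\le\eta$, with $\eta$ much smaller than $a$. Until Proposition 6.3, constants may depend on $F_0$ near $C$, but not on $G$.

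Move the origin of each chart to the equilibrium of $G$, and use spectral projections to continue the eigenspaces. After this affine change of coordinates, which is $O(\eta)$-close to the identity,
$$G(x)=Ax+g(x),\qquad g(0)=0,\quad Dg(0)=0,\quad D^2g=O(\eta).$$
The matrix $A$ acts on $u,y_k,w_n$ by scalars $\lambda_u,\lambda_{y_k},\lambda_{w_n}$, and on $j$ by a matrix close to $-4I$. The sections are defined by the same equations in the new coordinates. Write $(\lambda^+,\lambda^-)=(1,\frac32)$ at $\sigma_1$ and $(\frac32,1)$ at $\sigma_2$, and put $\kappa^\pm=\lambda^\pm-10a$.

Let $x_\perp=(y,w,j)$. In the cone $|x_\perp|\le10u$, $0<u\le1$, the coordinate $u$ increases along orbits. There we use $t=\lambda_u^{-1}\log u\le0$ as time, and obtain
$$x_\perp'=A_\perp x_\perp+g^+(t,x_\perp),\qquad g^+=\frac{\lambda_uu\,g_\perp-g_uA_\perp x_\perp}{\lambda_uu+g_u}.\tag{4}$$
The function $g^+$ and its first two derivatives in $x_\perp$ are $O(\eta u^2)$, $O(\eta u)$ and $O(\eta)$ respectively.

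**LEMMA 6.1.**

(i) *Prescribe $(w,j)$ close to the values taken on $C\cap\Sigma^-$. There is an orbit $x^-(t)$, $t\ge0$, having these components at $t=0$, and a matrix function $P^-$, such that*
$$x^-(t)=e^{tA}b+O(\eta e^{-2\kappa^-t}),\qquad P^-(t)=I+O(\eta e^{-\kappa^-t}).$$
*Here $b_u=b_y=0$, and $b$ is within $O(\eta)$ of the prescribed data. For any other orbit in the chart, $\zeta^-=P^-(x-x^-)$ satisfies $(\zeta^-)'=A\zeta^-+O(|\zeta^-|^2)$.*

(ii) *There is a solution $x^+(t)=O(\eta e^{2\kappa^+t})$ of* (4)*, $t\le0$, and a matrix function $P^+(t)=I+O(\eta e^{\kappa^+t})$. For any other solution in the cone, $\zeta^+=P^+(x_\perp-x^+)$ satisfies $(\zeta^+)'=A_\perp\zeta^++O(|\zeta^+|^2)$.*

*These objects can be chosen to depend continuously on $G$ and on the prescribed data.*

*Proof.* Suppose that a matrix $A'$ has no eigenvalue with real part $\kappa$. On a half-line, the equation $x'=A'x+f$ then has a solution operator which is bounded for the norm $\sup e^{-\kappa t}|\cdot|$. It is given by variation of constants, integrating from the appropriate end on each spectral subspace. It depends continuously on $A'$.

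The real parts of the eigenvalues of $A$ and of the commutator $[A,\cdot]$ lie within $3a$ of $\frac12\mathbb Z$. The remark therefore applies to the weights $-\kappa^-,-2\kappa^-,\kappa^+,2\kappa^+$.

For (i), solve successively
$$\phi'=A\phi+g(e^{tA}b+\phi),\qquad x^-=e^{tA}b+\phi,$$
$$\Theta'=[A,\Theta]-(I+\Theta)Dg(x^-),\qquad P^-=I+\Theta,$$
with weights $-2\kappa^-$ and $-\kappa^-$. Both fixed point problems are contractions with constant $O(\eta)$. The $(w,j)$-part of $x^-(0)$ differs from $b$ by a map with size and Lipschitz constant $O(\eta)$, so it can be prescribed. The equation for $\zeta^-$ follows from Taylor's formula.

Part (ii) is the same argument applied to (4). Continuity follows because the contractions are uniform. □

The next lemma says that, in these frames, the passage near an equilibrium is almost linear.

**LEMMA 6.2.** *Consider a point of $\Sigma^-$ with $\zeta=\zeta^-(0)$ and $\zeta_u>0$. Put $T=-\lambda_u^{-1}\log\zeta_u$ and $s=e^{-T}$. Assume that $s$ is small, that $|\zeta_\perp|\le s^{0.99}$, and that $|e^{(\lambda_{w_n}-\lambda_{w_0})T}|\le2$ for all $n$. Then the orbit reaches $\Sigma^+$, staying within $O(s^{1/2})$ of the two reference orbits. On arrival,*
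$$\zeta^+_{w_n}=b_ne^{\lambda_{w_n}T}\big(1+O(s^{1/4})\big),\qquad \zeta^+_{y_k}=e^{\lambda_{y_k}T}\zeta_{y_k}+O(s^{7/6}),\qquad \zeta_j^+=O(s^{7/4}).$$

*Proof.* Write $s^{c\pm}$ for a power of $s$ whose exponent differs from $c$ by at most an absolute multiple of $a$. We fix $a$ so that the finitely many such differences below are less than $1/100$.

Let $\varphi(t)=\zeta_ue^{\lambda_ut}$, and define $t_1$ by $\varphi(t_1)=e^{\lambda_{w_0}t_1}$. At both equilibria $\lambda^+\lambda^-/(\lambda^++\lambda^-)=3/5$, so $\varphi(t_1)=s^{0.6\pm}$.

*Incoming half.* As long as $t\le t_1$ and $|\zeta^-(t)|\le2\varphi(t)+s^{0.9}$, the quadratic term is $O(\varphi^2+s^{1.8})$. Since $\zeta_u\ge s^{1.5\pm}$, variation of constants gives
$$\zeta^-_u(t)=\varphi(t)\big(1+O(s^{0.3\pm})\big),\qquad \zeta^-_\perp(t)=e^{tA_\perp}\zeta_\perp+O(s^{1.2\pm}).$$
These estimates improve the assumed bound, so they hold up to $t_1$.

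At time $t_1$, both $x^--e^{tA}b$ and $(P^--I)\zeta^-$ are $O(s^{1.2\pm})$. Therefore
$$
\begin{aligned}
u&=\varphi(t_1)\big(1+O(s^{0.3\pm})\big),& y_k&=e^{\lambda_{y_k}t_1}\zeta_{y_k}+O(s^{1.2\pm}),\\
w_n&=b_ne^{\lambda_{w_n}t_1}+O(s^{0.98}),& j&=O(s^{0.98}).
\end{aligned}
$$
This point lies in the cone.

*Outgoing half.* In the time variable of (4), we start at $t_2=t_1-T+O(s^{0.3\pm})$, with $\zeta^+(t_2)=x_\perp+O(s^{1.2\pm})$. Put $\psi(t)=\varphi(t_1)e^{\lambda_{w_0}(t-t_2)}$.

As long as $t\le0$ and $|\zeta^+|\le5\psi+s^{0.9}$, the orbit stays in the cone and the quadratic term is $O(\psi^2+s^{1.8})$. By variation of constants, this term contributes

- $O(s^{1.2\pm})$ to $\zeta^+_y$,
- $O(\psi\,\varphi(t_1)+s^{1.8})$ to $\zeta^+_w$,
- $O(\psi^2+s^{1.8})$ to $\zeta_j^+$.

The linear part of $\zeta_w^+$ has norm at most $4\psi$, by the last assumption of the lemma. The assumed bound is again improved, so it holds up to $t=0$.

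At that time $\psi=s^{\lambda^-\pm}$, with $1\le\lambda^-\le\frac32$. The initial value of $\zeta_j^+$ has been contracted by a factor at most $s^{1.6\pm}$. The three estimates follow. □

*The defects.* Choose the incoming orbit at each equilibrium to have the same $(w,j)$-components at time 0 as the image, under the transition map, of the preceding point $x^+(0)$. Use $\zeta^+(0)$ as coordinates on the exit sections. Use $\zeta^-(0)$, with its $w_0$-component omitted, on the entry sections. The omitted component is $O(\eta)$ times the others. On $\Sigma_1^-$ we call these coordinates $(z,y,j)$.

In these coordinates each transition map has a constant term $O(\eta)$, a linear part within $O(\eta)$ of that for $F_0$, and a quadratic remainder. Let $c=(c_0,c_1,c_3)$ and $c'=(c_0',c_1',c_3')$ be the $(u,y)$-components of the constant terms of $H_2$ and $H_1$. By the choice of the incoming orbits, the other components of these terms are $O(\eta|c|)$ and $O(\eta|c'|)$.

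In the linear part of $H_1$, write

- the dependence of $u'$ on $y$ as $\operatorname{Re}(p_1y_1+p_3y_3)$,
- the dependence of $y_3'$ on $y_1$ as $p'y_1+p''\bar y_1$.

Next define exponents
$$\rho=-\frac{\lambda_{w_0}}{\lambda_u},\quad \beta_k=-\frac{\lambda_{y_k}}{\lambda_u}\quad\text{at }\sigma_1,\qquad \mu_n=-\frac{\lambda_{w_n}}{\lambda_u},\quad\gamma_k=-\frac{\lambda_{y_k}}{\lambda_u}\quad\text{at }\sigma_2 .$$
For $F_0$ one has $\rho=\frac32$, and $\beta_k$ has its earlier value. Put $\nu_G=\operatorname{Im}(\rho\mu_1)$, and define $q_n,r_k$ by
$$\rho\mu_n=1+in\nu_G+q_n,\qquad \beta_k+\rho\gamma_k=ik\nu_G+r_k .$$
Then $q_0$ and $q_1$ are real. The vector of *defects* is
$$\mathcal D(G)=(q,r,c,c',p_1,p_3,p',p'')\in\mathbb R^{26}.$$
It is continuous in $G$ and of size $O(\eta)$.

At depth $\xi=\log z<0$, the defects act through the vector $m(\xi)$ with components
$$
\begin{gathered}
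q_n\xi,\qquad r_k\xi,\qquad c\,z^{-1},\qquad c_0'z^{-\rho},\\
c_k'z^{-1-\beta_k},\qquad p_kz^{1-\rho+\beta_k},\qquad p'z^{\beta_1-\beta_3},\qquad p''z^{\bar\beta_1-\beta_3}.
\end{gathered}\tag{5}
$$
Let $|m|$ be the largest modulus of a component. All powers in (5) have exponents with negative real part. Hence $|m(\xi)|$ increases as $\xi$ decreases, and tends to infinity unless $\mathcal D(G)=0$.

Put $\theta=\nu_G\xi$, $Y=y/z$ and $Z=Y-\Gamma(\theta)$. Define
$$
\begin{aligned}
E_0&=c_0'z^{-\rho}+\operatorname{Re}\sum_kp_kz^{1-\rho+\beta_k}Y_k,\qquad E_1=c_1'z^{-1-\beta_1},\\
E_3&=c_3'z^{-1-\beta_3}+p'z^{\beta_1-\beta_3}Y_1+p''z^{\bar\beta_1-\beta_3}\bar Y_1,\\
Q_n&=q_n\xi+\mu_nE_0,\qquad B_k=r_k\xi+\gamma_kE_0 .
\end{aligned}
$$
Finally let
$$f(\theta,m)=f_{Q,B}(\theta)+\Psi\big(\mathbf R(E_1,E_3)\big)+c/z,\tag{6}$$
evaluated at $Y=\Gamma(\theta)$ and with the values of $\mu_n,\gamma_k$ belonging to $F_0$. This is a real linear function of $m$, with coefficients independent of $G$ and $\delta$.

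**PROPOSITION 6.3.** *Fix $C_1$ and let $\delta$ be small. If $z_0$ and $\eta$ are small enough, every point of $\Sigma_1^-$ with*
$$0<z\le z_0,\qquad |Z|\le C_1\delta,\qquad |j|\le z,\qquad|m(\xi)|\le\delta$$
*returns to $\Sigma_1^-$ after one turn near $C$. Its return $(z',y',j')$ satisfies $j'=O(\delta z)$ and*
$$\frac{(z',y')}z=(1,\Gamma)+\Psi(\mathbf RZ)+f(\theta,m(\xi))-\delta^{3/2}(1,K)+O(\delta^2).\tag{7}$$
*The implied constants depend only on $h$, $a$ and $C_1$.*

*Proof.* Let $o(1)$ denote terms which tend to zero uniformly as $z_0+\eta\to0$. By Lemma 6.2, the orbit leaves $\Sigma_1^+$ with
$$w_0=z^\rho(1+o(1)),\qquad y_k=z^{1+\beta_k}(Y_k+o(1)),\qquad j=o(z^\rho).$$

Apply $H_1$. Its quadratic remainder is $O(z^2)=o(z^\rho)$. The contributions of $w_0$ and $j$ to $y_k'$, and that of $y_3$ to $y_1'$, are negligible, because $\operatorname{Re}\beta_1<\operatorname{Re}\beta_3<\rho-1$. The contribution of $y_k$ to $y_k'$ is $y_k$ up to a relative error $O(\eta)$. The remaining terms are those in (5). Thus the orbit enters $\Sigma_2^-$ with
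$$u=z^\rho(1+E_0+o(1)),\qquad y_k=z^{1+\beta_k}(Y_k+E_k+o(1)),$$
and with all other coordinates $O(z)$.

Since $E_0$ and $q_n\xi$ are $O(\delta)$, Lemma 6.2 applies at $\sigma_2$. It multiplies $b_n=1+O(\eta)$ by $u^{\mu_n}$, and $y_k$ by $u^{\gamma_k}$. On $\Sigma_2^+$ we obtain $j=o(z)$ and
$$
\begin{aligned}
w_n/z&=R^ne^{q_n\xi}(1+E_0)^{\mu_n}+o(1),\\
y_k/z&=R^ke^{r_k\xi}(1+E_0)^{\gamma_k}(Y_k+E_k)+o(1).
\end{aligned}
$$
Choose $z_0$ and $\eta$ so that all $o(1)$ terms are at most $\delta^2$. Up to $O(\delta^2)$, the two right-hand sides are $R^n(1+Q_n)$ and $R^k(\Gamma_k+Z_k+B_k\Gamma_k+E_k)$.

Now apply $H_2$ and use (3). This gives (7). The bound on $j'$ follows from $y-\widetilde V(w)=O(\delta z)$ and $|c|=O(\delta z)$. □

## 7. *Proof of Theorem 3.2*

*Every defect pushes outward somewhere.* Let $\Lambda$ be the diagonal operator which multiplies each component of $m$ by the exponent of $z$ in (5), computed for $F_0$. On the components $q_n\xi$ and $r_k\xi$ it is zero.

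**LEMMA 7.1.** *There exist $l>1$ and $c_*>0$, independent of $\delta$, such that for all $\theta$ and $m$,*
$$\max_{1\le s\le l}\ \ell_{\theta+\nu s}\big(f(\theta+\nu s,e^{s\Lambda}m)\big)\ge c_*|m| .$$

*Proof.* Call the function to be maximized $\mathcal S(s)$. Let $\Xi=S_{\mu,\gamma}$, with the exponents of $F_0$. By Lemma 5.2(i), $\Xi$ has mean zero, and it is nonzero because $\mu_0=2/3$.

By (1) and (6), $\mathcal S$ is a sum of nine terms. Each is the real part of $e^{\lambda s}$ times a trigonometric polynomial in $\theta+\nu s$. In the table, each defect stands for the corresponding component of $m$.

| $\lambda$ | trigonometric polynomial |
|---|---|
| $0$ | $S_{q,r}$ |
| $-1$ | $\ell(c)$ |
| $-\frac32$ | $c_0'\,\Xi$ |
| $-1-a-i,\quad -1-2a-3i$ | $c_1'\ell_1,\quad c_3'\ell_3$ |
| $-\frac12+a+i,\quad -\frac12+2a+3i$ | $p_1\Xi\Gamma_1,\quad p_3\Xi\Gamma_3$ |
| $-a-2i,\quad -a-4i$ | $p'\ell_3\Gamma_1,\quad p''\ell_3\bar\Gamma_1$ |

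The three real exponents, the six others and their conjugates are pairwise distinct modulo $20i\mathbb Z$. Different terms therefore cannot cancel. By Lemma 5.2, $\mathcal S\equiv0$ only if $m=0$.

The first three polynomials have mean zero, and none of the last six exponents is real modulo $20i\mathbb Z$. Hence $\mathcal S$ is a linear combination of functions $e^{\lambda s}$, where $\lambda$ ranges over a fixed finite set of *nonreal* numbers.

For each $\lambda$ in this set, let $k_\lambda(s)=e^{-s\operatorname{Re}\lambda}$ on $[0,2\pi/|\operatorname{Im}\lambda|]$, and $k_\lambda=0$ elsewhere. Then $\int k_\lambda(s)e^{\lambda s}\,ds=0$. The convolution $k_*$ of all the $k_\lambda$ is supported on an interval $[0,l-1]$, is positive in its interior, and satisfies
$$\int k_*(s)\,\mathcal S(1+s)\,ds=0 .$$
If $m\ne0$, the function $\mathcal S$ is analytic and nonzero, so it takes a positive value on $[1,l]$. Compactness of $\{|m|=1\}$ and periodicity in $\theta$ give $c_*$. □

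*The invariant tube.* Choose $C_0$ such that $\|f_y-f_0K\|_\theta\le C_0|m|$ for $f=f(\theta,m)$, and put $C_1=2C_0/(1-\varrho)$. On the tube
$$\|Z\|_\theta\le C_1\delta,\qquad|j|\le z,\tag{8}$$
introduce the height
$$\chi=\xi+\ell_\theta(0,Z)/\Delta(\theta)=\xi+O(\delta).$$

Take a point of the tube to which Proposition 6.3 applies, and write the right-hand side of (7) as $(1,\Gamma)+g$. Then $g=O(\delta)$. For $\eta$ small,
$$\xi'-\xi=g_0+O(\delta^2),\qquad Z'=g_y-g_0K+O(\delta^2)=N_\theta Z+f_y-f_0K+O(\delta^2).$$
By (2),
$$\|Z'\|_{\theta'}\le(\varrho C_1+C_0)\delta+O(\delta^2).$$
For small $\delta$, the return therefore satisfies both inequalities (8) strictly.

Moreover $\ell_\theta(0,Z')=\ell_\theta(g)-g_0\Delta+O(\delta^2)$. Together with (1), this gives
$$\chi'-\chi=\frac{\ell_\theta\big(f(\theta,m(\xi))\big)}{\Delta(\theta)}-\delta^{3/2}+O(\delta^2).\tag{9}$$
In particular $|\chi'-\chi|<C_2\delta$, for a constant $C_2$ independent of $\delta$.

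We now fix $\delta$ small compared with the constants introduced in §5, in Proposition 6.3 and in this section. Next we fix $z_0$ and $\chi_0<\log z_0-1$. The number $\eta$ is chosen last.

*The upper end.* For $\chi_0-1\le\chi\le\chi_0$ and small $\eta$, we have $|m(\xi)|\le\delta^2$. By (9), $\chi'<\chi$ there. Thus no orbit leaves the tube through $\chi=\chi_0$.

*The lower end when $\mathcal D(G)\ne0$.* Let $\xi_*$ be determined by $|m(\xi_*)|=\delta$. Then $|m|\le\delta$ above this depth, and $\xi_*\to-\infty$ uniformly as $\eta\to0$. For $0\le s\le l+1$, formula (5) gives
$$m(\xi_*+s)=e^{s\Lambda}m(\xi_*)+O(\eta),\qquad \nu_G(\xi_*+s)=\nu_G\xi_*+\nu s+O(\eta).$$
Lemma 7.1 provides $\chi_-\in[\xi_*+1,\xi_*+l]$ such that the numerator in (9) is at least $c_*\delta-O(\delta^2)$ whenever $\xi=\chi_-+O(\delta)$. Since $\delta^{3/2}\ll c_*\delta$, we get
$$\chi'>\chi\qquad\text{for }\ \chi_-\le\chi\le\chi_-+C_2\delta .$$
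No single return can cross this band.

Let $\mathcal T_G$ be the compact part of the tube where $\chi_-\le\chi\le\chi_0$. On it $\xi\ge\xi_*$, so Proposition 6.3 applies. We have shown that the return map sends $\mathcal T_G$ into its interior. Its maximal invariant set therefore generates an attractor of the flow, close to $C$, whose basin contains $\mathcal T_G$.

*The lower end when $\mathcal D(G)=0$.* Let $\mathcal T_G$ be the part of the tube where $\chi\le\chi_0$. Now $m\equiv0$, so $\mathcal T_G$ is again mapped into its interior, and (9) gives $\chi'\le\chi-\frac12\delta^{3/2}$. Since $c=c'=0$, the reference orbits join to form a heteroclinic cycle $C_G$. By Lemma 6.2, $\omega(x)=C_G$ for every $x\in\mathcal T_G$.

In both cases every orbit starting in $\mathcal T_G$ stays near $C$ and returns to $\Sigma_1^-$ infinitely often. In particular it does not lie in $W^s_G(\sigma_1)$.

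*Completion of the vector field.* Choose $z$ with $\log z<\chi_0-1$, and two distinct points $(z,z\Gamma,j_\pm)\in\Sigma_1^-$ with $|j_\pm|=\frac12$. For $F_0$, their first returns differ by $O(z^4)$ from that of $(z,z\Gamma,0)$. If $z$ is small, these returns are interior to $\mathcal T_{F_0}$. The backward orbits of the two points leave the first chart away from $C$.

Outside the charts, attach these two orbits to the two unstable separatrices of a new hyperbolic saddle $\sigma_0$ with one-dimensional unstable manifold. Attach the negative $u$-axis of $\sigma_1$ to a hyperbolic sink $\sigma_3$. These additions can be made along disjoint arcs, leaving $F_0$ unchanged in the charts and near $C$. Extend $F_0$ smoothly to $M$.

Let $U$ be a small ball whose orbits reach a compact part of the interior of $\mathcal T_{F_0}$, and let $U'$ be a small neighborhood of $\sigma_3$. After decreasing $\eta$, the following hold for every $G$ in the resulting neighborhood $\mathcal U$:

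- the orbits from $U$ and both unstable separatrices of $\sigma_0$ enter $\mathcal T_G$;
- the negative separatrix of $\sigma_1$ converges to $\sigma_3$.

This proves (a) and (c).

For (b), take $p\in C_G\cap\Sigma_1^-$. It is a regular nonperiodic point of $W^s_G(\sigma_1)$, and it belongs to the required omega limit sets. The unstable manifold of $\sigma_1$ is one-dimensional. Points near $p$ on one side of $W^s_{G,\mathrm{loc}}(\sigma_1)$ therefore follow the negative separatrix and converge to $\sigma_3$. Hence (A) holds.

Suppose that $G$ and $F_0$ have the same 1-jet along $C$. Then the eigenvalues are unchanged, the reference orbits lie in $C$, $P^\pm=I$, and the transition maps have unchanged 1-jets. Thus $\mathcal D(G)=0$. On the other hand, an arbitrarily small change of $\lambda_{w_0}$ at $\sigma_2$ makes $q_0\ne0$. This proves (d).

For (e), keep the field linear in both charts. Vary the eigenvalues $\lambda_{w_n},\lambda_{y_k}$ at $\sigma_2$ to prescribe $q$ and $r$. Modify the field in the two connecting flow boxes so that $H_1$ and $H_2$ are affine, with prescribed small values of $c,c',p_1,p_3,p',p''$. This can be done smoothly in the parameters. The frames of Lemma 6.1 are then trivial, so the defects are exactly the prescribed ones. □
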